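\documentclass[11pt,reqno]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\MM}{\mathcal{M}_\rho}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\AGM}{AGM}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Hyperbolic contractivity of sectorial maps\\ and the arithmetic--geometric mean}
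\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\HH$ be the Hilbert projective metric on a convex cone, and let $\TT=\tanh(\HH/4)$. Cohen and Fausti showed that a positive linear operator contracts $\TT$ by the factor $\tau$, the $\TT$-diameter of its image. We extend this theorem to \emph{sectorial} maps. These are nonlinear maps with a holomorphic extension property, and they include parallel sums, Schur complements and power means with exponents in $[-1,1]$. A sectorial map with $0<\tau<1$ contracts both $\TT$ and $\HH$ by the factor $\tau/\AGM(1,\tau)<\sqrt\tau$, and this factor is optimal. For sectorial maps that are rational of degree at most $n$ we obtain a smaller factor, which equals $\tau$ for $n=1$ and is optimal for every odd $n$. Passing to measures, we show that the inequality for positive kernels keeps its linear constant when integration is replaced by a homogeneous functional having a holomorphic extension with positive real part. The sharp comparison of total variation with $\TT$ extends to the same functionals.
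\end{abstract}

\section{Introduction}

The purpose of this paper is to find out how strongly a nonlinear map of cones must contract the Hilbert projective metric $\HH$ when the only quantitative information we have is the diameter of its image. For general order-preserving homogeneous maps there need be no strict contraction at all. We show that for a large class of analytic maps there always is, and we compute the best rate.

For linear maps the answer is due to Birkhoff \cite{birkhoff}: if the image of the cone under $L$ has $\HH$-diameter $\Delta$, then $L$ contracts $\HH$ by the factor $\tau(L)=\tanh(\Delta/4)$. Cohen and Fausti \cite{cf} proved the stronger inequality
\begin{equation}\label{eq:linear}
\TT(Lx,Ly)\le\tau(L)\,\TT(x,y),\qquad \TT=\tanh(\HH/4),
\end{equation}
for cones in locally convex spaces. Their argument adapts one of Dubois \cite[Thm.~2.3 and Rmk.~1]{dubois}, who had obtained the corresponding inequality for complex cones. Since $\TT$ is bounded, \eqref{eq:linear} is informative even for points at infinite Hilbert distance, such as mutually singular initial laws of a Markov chain. Equality occurs for $2\times2$ matrices, so the constant cannot be lowered. It is the assumption of linearity that we shall relax.

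Nonlinear maps of cones have a large literature, surveyed by Lemmens and Nussbaum \cite{ln}. Order-preserving maps that are homogeneous of order one are non-expansive, and strict contraction is usually derived from further information. Nussbaum \cite{nussbaum94} and Gaubert and Qu \cite{gq} express the Lipschitz constant as a supremum involving the derivative, which then has to be estimated case by case; see Cao and Wang \cite{cw} for recent applications. Gautier and Tudisco \cite{gt} treat multilinear maps by applying Birkhoff's theorem in each variable, and Liverani and Wojtkowski \cite{lw} prove an analogue of that theorem for fractional linear maps of positive definite matrices. We have not found an earlier bound, in terms of the diameter alone, for the maps considered here.

In Section~\ref{sec:contraction} we define sectorial maps. Roughly, these are the maps for which the ratio of two coordinates, restricted to a line, continues to a holomorphic self-map of $\CC\setminus(-\infty,0]$. Our main result, Theorem~\ref{thm:main}, shows that a sectorial map $F$ whose image has $\TT$-diameter $\tau\in(0,1)$ satisfies
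\begin{equation}\label{eq:intro}
\TT(Fx,Fy)\le\frac{\tau}{\AGM(1,\tau)}\,\TT(x,y),
\end{equation}
where $\AGM$ is the arithmetic--geometric mean. If the coordinate ratios are rational of degree at most $n$, the theorem gives a smaller constant $\Lambda_n(\tau)$. Linear maps have degree one and $\Lambda_1(\tau)=\tau$, so \eqref{eq:linear} is the first of a sequence of inequalities whose limit is \eqref{eq:intro}.

Section~\ref{sec:potential} proves the one-variable inequality behind this theorem. It also shows that the constant in \eqref{eq:intro} is optimal, as is $\Lambda_n$ for odd $n$; for even $n$ we prove the bound but do not claim optimality. The methods have classical roots. Rugh \cite{rugh} used the Schwarz lemma to prove contraction of linear maps on complex cones. Estimating a derivative by the normal derivative of a harmonic majorant is standard for Bernstein-type inequalities (see \cite{knt}), and our inequality without a restriction on the degree is close to those of Osipenko \cite{osipenko} for functions analytic in a strip. The link between degree and condenser capacity appears in the work of Gonchar \cite{gonchar}. Our extremal functions of finite degree are Zolotarev's fractions \cite{akhiezer}, which Dubinin \cite{dubinin} has shown to be extremal in a different derivative problem.

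In Section~\ref{sec:kernels} we turn to measures, and exhibit nonlinear kernel operators for which the hyperbolic inequality holds with the Birkhoff coefficient of the kernel itself. Finally, Section~\ref{sec:tv} extends the total variation bound of \cite{cf}, which is also a case of a base norm inequality of Reeb, Kastoryano and Wolf \cite[Prop.~7]{rkw}, and gives a rate of convergence to equilibrium.

\section{Sectorial maps: definitions and contractivity}\label{sec:contraction}

Throughout, $C\subset X$ and $C'\subset X'$ are closed convex cones in real locally convex spaces. They are proper, in the sense that $C\cap-C=\{0\}$. We write $x\le y$ if $y-x\in C$. For $x,y\in C\setminus\{0\}$, put
\[
\beta(x,y)=\inf\{r>0: y\le rx\},\qquad \HH(x,y)=\log\big(\beta(x,y)\beta(y,x)\big),\qquad \TT=\tanh(\HH/4),
\]
with $\tanh\infty=1$. The points $x,y$ are \emph{comparable} if $\HH(x,y)<\infty$, and \emph{collinear} if one is a positive multiple of the other. Let $C^*$ be the set of continuous linear functionals that are non-negative on $C$. For comparable $x,y$, the Hahn--Banach theorem gives (see \cite[Sec.~2]{cf})
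\begin{equation}\label{eq:dual}
\HH(x,y)=\sup\Big\{\Big|\log\frac{\langle f,y\rangle\langle g,x\rangle}{\langle f,x\rangle\langle g,y\rangle}\Big| \,:\, f,g\in C^*,\ \langle f,x\rangle,\langle g,x\rangle>0\Big\}.
\end{equation}

Our maps are defined on a non-empty union $U$ of comparability classes, for instance $C\setminus\{0\}$ or the interior $\mathring C$. For $F:U\to C'\setminus\{0\}$ we set
\[
\tau(F)=\sup_{x,y\in U}\TT(Fx,Fy).
\]
Write $\Sigma=\CC\setminus(-\infty,0]$.

\begin{defn}[Sectorial map]\label{def:sectorial}
Let $F:U\to C'\setminus\{0\}$ preserve collinearity and comparability. We call $F$ \emph{sectorial} if, for all comparable $p,q\in U$ and all $f,g\in(C')^*$ that are positive at $Fp$, the function
\begin{equation}\label{eq:ratio}
R(t)=\frac{\langle f,F(p+tq)\rangle}{\langle g,F(p+tq)\rangle},\qquad t>0,
\end{equation}
extends to a holomorphic map $\Sigma\to\Sigma$. It has \emph{degree at most $n$} if every such $R$ is a rational function of degree at most $n$. For $n=\infty$ this last condition is understood to be void.
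\end{defn}

\begin{exmp}\label{ex:linear}
Let $L$ be linear with $L(C\setminus\{0\})\subset C'\setminus\{0\}$. Then $R(t)=(a+bt)/(c+dt)$ with $a,b,c,d>0$. This function takes values in $(-\infty,0]\cup\{\infty\}$ only at negative $t$. Hence $L$ is sectorial of degree at most one on $C\setminus\{0\}$.
\end{exmp}

Nonlinear examples are most easily built from the following subclass.

\begin{defn}[Tube map]
Let $X,X'$ be Banach spaces and let $C,C'$ have non-empty interiors. A map $F:\mathring C\to\mathring C'$, homogeneous of order $1$ or $-1$, is a \emph{tube map} if it extends to a holomorphic map $\mathring C+iX\to\mathring C'+iX'$.
\end{defn}

\begin{prop}
Every tube map is sectorial.
\end{prop}
\begin{proof}
By homogeneity we may replace $p+tq$ in \eqref{eq:ratio} by $t^{-1/2}p+t^{1/2}q$, which lies in $\mathring C+iX$ for all $t\in\Sigma$. Non-zero elements of $(C')^*$ are positive on $\mathring C'$. Thus the numerator and the denominator extend to holomorphic functions on $\Sigma$ with positive real part, and their quotient lies in $\Sigma$.
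\end{proof}

\begin{exmp}\label{ex:tube}
Tube maps are closed under composition, and under addition of maps of the same order. Bounded linear maps sending $\mathring C$ into $\mathring C'$ are tube maps. So is the inversion of real positive definite matrices, because $\re(z^{-1})=z^{-1}(\re z)(z^{-1})^*$ for complex symmetric $z$. This gives the parallel sum $(x^{-1}+y^{-1})^{-1}$ and the Schur complement $(P^\top x^{-1}P)^{-1}$, where $P$ has full column rank. On an orthant, weighted geometric means are tube maps, and so are the power means $(\sum_jc_jx_j^r)^{1/r}$ with $c_j>0$ and $0<|r|\le1$, since the sector $|\arg z|<|r|\pi/2$ is convex.
\end{exmp}

\subsection{Elliptic contraction coefficients}

For $0<k<1$, let $K(k)=\int_0^1\big((1-v^2)(1-k^2v^2)\big)^{-1/2}\di v$ and $K'(k)=K(\sqrt{1-k^2})$. Gauss's formula reads
\[
K'(k)=\frac{\pi}{2\AGM(1,k)},
\]
and we put $K'(1)=\pi/2$. The ratio $L_k=K(k)/K'(k)$ increases strictly from $0$ to $\infty$ on $(0,1)$. For $n\in\{1,2,\dots\}$ we may therefore define $k_n\in[k,1)$ by $L_{k_n}=nL_k$, and we put $k_\infty=1$. Our contraction coefficients are
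\[
\Lambda_n(k)=k\,\frac{K'(k)}{K'(k_n)}=k\,\frac{\AGM(1,k_n)}{\AGM(1,k)},
\]
with $\Lambda_n(0)=0$ and $\Lambda_n(1)=1$. Since $\AGM(1,k)>\sqrt k$ for $0<k<1$, we have
\[
k=\Lambda_1(k)<\Lambda_2(k)<\dots<\Lambda_\infty(k)=\frac{k}{\AGM(1,k)}<\sqrt k .
\]
We also need, for $0<k\le1$, the odd increasing function
\[
\Phi_k(a)=\frac1{K'(k)}\int_0^a\frac{\di v}{\sqrt{(1-v^2)(1-k^2v^2)}},\qquad -1\le a\le1 .
\]
Thus $\Phi_k(1)=L_k$ for $k<1$, while $\Phi_1=\frac2\pi\artanh$.

\begin{lemma}\label{lem:elliptic}
Let $0<k<1$ and $k\le\ell\le1$, and put $M=K'(k)/K'(\ell)\ge1$. Then $\Phi_\ell(b/M)\le\Phi_k(b)$ for $0\le b\le1$.
\end{lemma}
\begin{proof}
A change of variable gives
\[
\Phi_k(b)=\frac1{K'(\ell)}\int_0^{b/M}\frac{\di v}{\sqrt{(1-M^2v^2)(1-k^2M^2v^2)}} .
\]
It is therefore enough to show that
\[
(1-v^2)(1-\ell^2v^2)-(1-M^2v^2)(1-k^2M^2v^2)\ge0,\qquad 0\le v\le 1/M.
\]
The left side is $v^2P(v^2)$ with $P$ affine. Plainly $P(1/M^2)\ge0$. Also $P(0)=M^2(1+k^2)-(1+\ell^2)$, and one step of the arithmetic--geometric iteration gives
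\[
(1+k^2)K'(k)^2=\frac{1+k^2}{(1+k)^2}\cdot\frac{\pi^2}{\AGM\big(1,2\sqrt k/(1+k)\big)^2}.
\]
Both factors decrease on $(0,1]$, so $P(0)\ge0$.
\end{proof}

\subsection{Contraction of sectorial maps}

For comparison, here is the linear result.

\begin{thm}[Cohen and Fausti {\cite[Thm.~2.6]{cf}}]\label{thm:cf}
If $L:X\to X$ is linear and maps $C\setminus\{0\}$ into itself, then \eqref{eq:linear} holds for all $x,y\in C\setminus\{0\}$.
\end{thm}

By Example~\ref{ex:linear}, it is contained in the case $n=1$ of the next theorem.

\begin{thm}\label{thm:main}
Let $n\in\{1,2,\dots,\infty\}$, let $F:U\to C'\setminus\{0\}$ be sectorial of degree at most $n$, and put $k=\tau(F)$. Then, for all $x,y\in U$,
\begin{equation}\label{eq:main}
\TT(Fx,Fy)\le\Lambda_n(k)\,\TT(x,y).
\end{equation}
If $0<k<1$, we have the more precise inequality
\begin{equation}\label{eq:fine}
\Phi_k\big(\TT(Fx,Fy)/k\big)\le\Phi_{k_n}\big(\TT(x,y)\big).
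\end{equation}
\end{thm}

The proof has two ingredients. The first is the usual reduction to two dimensions, arranged so that $x$ and $y$ lie symmetrically on a chord of the cone.

\begin{lemma}\label{lem:chord}
Let $x,y$ be comparable and let $s>\HH(x,y)/4$. There are $p,q$, comparable to $x$, such that $x$ is collinear to $e^sp+e^{-s}q$ and $y$ is collinear to $e^{-s}p+e^sq$.
\end{lemma}
\begin{proof}
Rescale $y$ so that $\beta(x,y)$ and $\beta(y,x)$ have a common value $\beta<e^{2s}$. Put $p=e^sx-e^{-s}y$ and $q=e^sy-e^{-s}x$. Then $(e^s-e^{-s}\beta)x\le p\le e^sx$, and likewise for $q$ and $y$. The two combinations in the statement equal $2\sinh(2s)x$ and $2\sinh(2s)y$.
\end{proof}

The second ingredient concerns the doubly slit plane $\Omega=\CC\setminus\{x\in\R:|x|\ge1\}$. It is proved in Section~\ref{sec:potential}.

\begin{prop}\label{prop:scalar}
Let $0<k<1$ and $n\in\{1,2,\dots,\infty\}$. Let $w:\Omega\to\Omega$ be holomorphic with $w((-1,1))\subset[-k,k]$. If $n<\infty$, suppose also that $w$ is rational of degree at most $n$. Then
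\[
\big|\Phi_k(w(a)/k)-\Phi_k(w(-a)/k)\big|\le2\Phi_{k_n}(a),\qquad 0<a<1 .
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $k=0$ is trivial. If $x$ and $y$ are not comparable, then $\TT(x,y)=1$, and both claims follow from $\TT(Fx,Fy)\le k$. So let $k>0$ and let $x,y$ be comparable. Take $s,p,q$ as in Lemma~\ref{lem:chord}, and form $R$ as in \eqref{eq:ratio}. By \eqref{eq:dual},
\begin{equation}\label{eq:supR}
\HH(Fx,Fy)=\sup_{f,g}\big|\log R(e^{2s})-\log R(e^{-2s})\big| .
\end{equation}
The function $\zeta\mapsto\log R(e^\zeta)$ maps the strip $|\im\zeta|<\pi$ into itself and is real on $\R$. The hyperbolic distance of a strip is proportional to the Euclidean distance on its central line, so by the Schwarz--Pick lemma this function is $1$-Lipschitz on $\R$. Hence $\HH(Fx,Fy)\le4s$, and letting $s\downarrow\HH(x,y)/4$ settles the case $k=1$.

Now let $0<k<1$ and $\Delta=4\artanh k$. By \eqref{eq:dual}, the oscillation of $\log R$ on $(0,\infty)$ is at most $\Delta$. After rescaling $f$ we may assume that $|\log R|\le\Delta/2$ there. The map $z\mapsto t=(1+z)/(1-z)$ takes $\Omega$ onto $\Sigma$, so
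\[
w(z)=\frac{R(t)-1}{R(t)+1}=\tanh\big(\tfrac12\log R(t)\big)
\]
satisfies the hypotheses of Proposition~\ref{prop:scalar}. Put $v_\pm=\frac12\log R(e^{\pm2s})$, and let $\psi(v)=\Phi_k(k^{-1}\tanh v)$ for $|v|\le\Delta/4$. The proposition with $a=\tanh s$ gives
\[
|\psi(v_+)-\psi(v_-)|\le2\Phi_{k_n}(\tanh s).
\]
The derivative
\[
\psi'(v)=\frac1{K'(k)}\sqrt{\frac{1-\tanh^2v}{k^2-\tanh^2v}}
\]
is even and increases with $|v|$. Among intervals of a given length, the increment of $\psi$ is therefore smallest on the one centred at $0$. It follows that $\psi(|v_+-v_-|/2)\le\Phi_{k_n}(\tanh s)$. By \eqref{eq:supR}, the supremum of $|v_+-v_-|/2$ over $f,g$ is $\HH(Fx,Fy)/4$. Taking this supremum and letting $s\downarrow\HH(x,y)/4$ proves \eqref{eq:fine}.

Finally, apply Lemma~\ref{lem:elliptic} with $\ell=k_n$ and $b=\TT(Fx,Fy)/k$. Together with \eqref{eq:fine} it gives $b/M\le\TT(x,y)$. As $kM=\Lambda_n(k)$, this is \eqref{eq:main}.
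\end{proof}

\begin{rmk}
By convexity of $\artanh$ on $[0,1)$, \eqref{eq:main} implies $\HH(Fx,Fy)\le\Lambda_n(k)\HH(x,y)$ for comparable $x,y$.
\end{rmk}

\begin{rmk}
Sectoriality cannot be replaced by monotonicity and concavity. The self-map $x\mapsto(\min\{x_1,2x_2\},\min\{x_2,2x_1\})$ of $(0,\infty)^2$ is homogeneous, order-preserving and concave, and its image has finite $\HH$-diameter. Yet it is the identity near the diagonal.
\end{rmk}

\begin{exmp}
Let $A$ be a stochastic matrix with entries at least $\alpha>0$, and take exponents $r_i\in[r,1]$, where $r>0$. The map
\[
(Fx)_i=\Big(\sum_jA_{ij}x_j^{r_i}\Big)^{1/r_i}
\]
is built from means of the kind studied in \cite{nussbaum90}. It is a tube map, and each of its coordinates lies between $\alpha^{1/r}\max_jx_j$ and $\max_jx_j$. Hence $\tau(F)\le(1-\alpha^{1/r})/(1+\alpha^{1/r})$, and $F$ contracts $\TT$ by at least the square root of this number. Applying Birkhoff's theorem to the Jacobian gives no uniform rate unless the exponents coincide: its cross-ratios contain the unbounded factors $(x_j/x_l)^{r_i-r_m}$.
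\end{exmp}

\section{Potential theory on the slit plane}\label{sec:potential}

We now prove Proposition~\ref{prop:scalar} and construct maps for which it gives equality.

\begin{notation}
We write $\CC_+$ for the upper half-plane, with coordinate $z=x+iy$, and $D(u)=\int_\CC|\nabla u|^2$ for the Dirichlet integral. For $0<k\le1$, let $J_k=\{x\in\R:|x|\ge1/k\}\cup\{\infty\}$.
\end{notation}

For $k<1$, the Schwarz--Christoffel integral $\Phi_k$ maps $\CC_+$ conformally onto the rectangle $(-L_k,L_k)\times(0,1)$, sending $[-1,1]$ to the bottom side and $J_k$ to the top side \cite{akhiezer}. It extends to $\Omega$ by reflection. The function $h_k=|\im\Phi_k|$ extends continuously to the Riemann sphere. It equals $0$ on $[-1,1]$ and $1$ on $J_k$. It is harmonic elsewhere, by reflection in the vertical sides of the rectangle, and it is therefore subharmonic off $J_k$. Its Dirichlet integral is twice the area of the rectangle, so $D(h_k)=4L_k$. For $k=1$ the rectangle becomes a strip, and $h_1=\im\Phi_1$ is the bounded harmonic function on $\CC_+$ with boundary values $0$ for $|x|<1$ and $1$ for $|x|>1$.

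\subsection{Comparison with a symmetric condenser}

We shall bound the increment of $\Phi_k(w/k)$ by the flux of a harmonic function through $[-a,a]$. When $w$ is rational, its degree limits the total flux. A test function then shows that, under this limit, the flux through $[-a,a]$ is largest for $h_{k_n}$.

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
We may assume that $w$ is not constant. Put $\varphi=h_k(w/k)$. Since $w$ omits $J_1$ on $\Omega$, the function $\varphi$ is subharmonic there. It takes values in $[0,1]$ and vanishes on $(-1,1)$.

\emph{Step 1: harmonic majorants.} Suppose that $\omega$ is harmonic on $\CC_+$, tends to $0$ on $(-1,1)$, and satisfies $\varphi\le\omega$. Let $\Psi=\Phi_k(w/k)$. Near a point $x\in(-1,1)$ with $|w(x)|<k$, the function $\Psi$ is holomorphic and real on the real axis, and $\varphi=|\im\Psi|$. Dividing $\varphi(x+iy)\le\omega(x+iy)$ by $y$ and letting $y\downarrow0$ gives $|\Psi'(x)|\le\partial_y\omega(x)$. Only finitely many points of $[-a,a]$ have $|w|=k$, and $\Psi$ is continuous on $[-a,a]$. Hence
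\begin{equation}\label{eq:flux}
|\Psi(a)-\Psi(-a)|\le\int_{-a}^a\partial_y\omega\di x .
\end{equation}
The maximum principle for bounded subharmonic functions gives $\varphi\le h_1$ on $\CC_+$. With $\omega=h_1$ the right side of \eqref{eq:flux} is $2\Phi_1(a)$, which proves the case $n=\infty$.

\emph{Step 2: the total flux.} Let $n<\infty$ and write $\ell=k_n$. Regard $w$ as a map of the sphere, and let $B=w^{-1}(J_1)$. Then $B\subset J_1$, and $\pm1\notin B$ because $|w(\pm1)|\le k$. As $w$ is real, rational and open, $B$ is a non-empty finite union of disjoint non-degenerate closed arcs of $\R\cup\{\infty\}$.

Let $\omega$ be the continuous function on the sphere that equals $0$ on $[-1,1]$, equals $1$ on $B$, and is harmonic elsewhere. The function $\varphi$ is continuous on the sphere, takes the same values on these two sets, and is subharmonic off $B$. Hence $\varphi\le\omega$, and \eqref{eq:flux} applies. Dirichlet's principle and conformal invariance of $D$ give
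\[
D(\omega)\le D(\varphi)=(\deg w)\,D(h_k)\le4nL_k=4L_\ell .
\]

From now on, boundary values are taken from $\CC_+$. By symmetry, $\partial_y\omega=0$ on $\R\setminus([-1,1]\cup B)$. Since $\omega\le1$, we have $\partial_y\omega\le0$ on $B$. By reflection, $\omega$ is smooth up to the boundary except at the endpoints of the slits. At distance $r$ from an endpoint, a square-root change of variable shows that $|\nabla\omega|=O(r^{-1/2})$. Here and below we use the coordinate $-1/z$ at $\infty$. Green's first identity on $\CC_+$ therefore applies, and gives
\begin{equation}\label{eq:total}
\int_B|\partial_y\omega|\di x=\tfrac12D(\omega)\le2L_\ell .
\end{equation}

\emph{Step 3: a test function.} On $\CC_+$ define
\[
V(z)=1+\im\int_0^zQ(v)\di v,\qquad Q(v)=\frac{c\,\sqrt{1-\ell^2v^2}}{(v^2-a^2)\sqrt{1-v^2}} .
\]
The roots are positive on $(-1,1)$, and $c>0$ is chosen so that $Q$ has residues $\pm1/\pi$ at $\pm a$. Then $V$ is harmonic, with $\partial_xV=\im Q$ and $\partial_yV=\re Q$, and $V(-\bar z)=V(z)$. It is bounded, since the residues are real and $Q(v)=O(v^{-2})$ at $\infty$. Its boundary behaviour is as follows.
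\begin{itemize}
\item On $(-1,1)$ the function $Q$ is real. Passing above $a$ from left to right adds $-i$ to the integral. So $V=1$ for $|x|<a$, and $V=0$ for $a<|x|<1$.
\item On $(1,1/\ell)$ we have $\sqrt{1-v^2}=-i\sqrt{v^2-1}$, so $Q$ is a positive multiple of $i$. Thus $\partial_yV=0$, and $V$ increases from $0$ to some value $\lambda>0$.
\item On $(1/\ell,\infty)$ we have $Q>0$. Thus $V=\lambda$ and $\partial_yV>0$.
\end{itemize}
In particular, $V\le\lambda$ on $B$.

Apply Green's second identity to $V$ and $\omega$ on $\CC_+$, after removing half-discs of radius $r$ around $\pm a$, $\pm1$, $\pm1/\ell$, $\infty$ and the endpoints of $B$. Near $\pm a$ we have $\omega=O(r)$, $|\nabla\omega|=O(1)$ and $|\nabla V|=O(1/r)$. Near the other points both gradients are $O(r^{-1/2})$. The contributions of the semicircles therefore vanish as $r\to0$, and $\int_\R V\partial_y\omega\di x=\int_\R\omega\,\partial_yV\di x$. Inserting the boundary values and using \eqref{eq:total}, we find
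\begin{equation}\label{eq:green}
\int_{-a}^a\partial_y\omega\di x=\int_BV|\partial_y\omega|\di x+\int_{J_\ell}\omega\,\partial_yV\di x\le2\lambda L_\ell+\int_{J_\ell}\partial_yV\di x .
\end{equation}
The same computation applies with $(h_\ell,J_\ell)$ in place of $(\omega,B)$. It then gives equality, because $V=\lambda$ and $h_\ell=1$ on $J_\ell$, and $D(h_\ell)=4L_\ell$. So the right side of \eqref{eq:green} equals $\int_{-a}^a\partial_yh_\ell\di x=2\Phi_\ell(a)$. With \eqref{eq:flux}, this completes the proof.
\end{proof}

\subsection{Extremal maps of the quadrant}

\begin{thm}\label{thm:sharp}
Let $0<k<1$, and let $n$ be odd or infinite. There is an order-preserving tube map $F$ of $(0,\infty)^2$ into itself, homogeneous of order one and of degree at most $n$, such that $\tau(F)=k$ and
\[
\sup_{\HH(x,y)>0}\frac{\TT(Fx,Fy)}{\TT(x,y)}=\sup_{\HH(x,y)>0}\frac{\HH(Fx,Fy)}{\HH(x,y)}=\Lambda_n(k).
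\]
Moreover, for every $a\in(0,1)$ with $\Phi_{k_n}(a)\le L_k$, equality holds in \eqref{eq:fine} for some pair with $\TT(x,y)=a$.
\end{thm}

For the remaining values of $a$, inequality \eqref{eq:fine} imposes nothing beyond $\TT(Fx,Fy)\le k$.

\begin{proof}
Write $K=K(k)$ and $K'=K'(k)$, and let $\sn$ be the Jacobi elliptic sine of modulus $k$. We use the following standard facts \cite{akhiezer}. The function $\sn$ is odd, maps $\R$ onto $[-1,1]$, and inverts $K'\Phi_k$ on $[-K,K]$. In the strip $|\im\zeta|<K'$ it is holomorphic and omits $J_k$. It maps each rectangle $((2j-1)K,(2j+1)K)\times(0,K')$, for integer $j$, conformally onto the upper or the lower half-plane. Define
\[
Z(z)=k\sn\big(K'\Phi_{k_n}(z)\big),\qquad z\in\Omega .
\]
The function $K'\Phi_{k_n}$ maps $\Omega$ onto $(-nK,nK)\times(-K',K')$. Hence $Z$ is an odd holomorphic self-map of $\Omega$, the closure of $Z((-1,1))$ is $[-k,k]$, and $Z'(0)=\Lambda_n(k)$.

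If $n$ is odd, then $(-nK,nK)\times(0,K')$ is made up of exactly $n$ of the rectangles above. So $Z$ extends continuously to the boundary of $\CC_+$, with values in $\R\cup\{\infty\}$, and is rational by reflection. For non-real $\zeta$, exactly $n$ points of $\CC_+$ are sent to $\zeta$ or $\bar\zeta$. Thus $\deg Z=n$.

Define $R_0:\Sigma\to\Sigma$ by $R_0(t)=(1+Z(z))/(1-Z(z))$, where $z=(t-1)/(t+1)$, and put
\[
F(x_1,x_2)=\sqrt{x_1}\sqrt{x_2}\,\Big(R_0(x_1/x_2)^{1/2},\ R_0(x_1/x_2)^{-1/2}\Big).
\]
The half-line $(0,\infty)$ is a hyperbolic geodesic of $\Sigma$, and the distance from $t$ to it is a strictly increasing function of $|\arg t|$. As $R_0$ maps this geodesic into itself, the Schwarz--Pick lemma gives $|\arg R_0(t)|\le|\arg t|$. If $\re x_1,\re x_2>0$, the argument of each coordinate of $F$ therefore lies between $\arg x_1$ and $\arg x_2$. So $F$ is a tube map. The same inequality gives $|tR_0'(t)|\le R_0(t)$ for $t>0$, so the partial derivatives of $F$ are non-negative. Each ratio \eqref{eq:ratio} is constant or is obtained by composing $R_0$ with two M\"obius maps, so $F$ has degree at most $n$. Since $\log(F_1/F_2)=2\artanh Z$, we have $\tau(F)=k$.

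For $x=(1+a,1-a)$ and $y=(1-a,1+a)$ we have $\TT(x,y)=a$ and $\TT(Fx,Fy)=|Z(a)|$. This gives equality in \eqref{eq:fine} whenever $\Phi_{k_n}(a)\le L_k$. As $a\to0$, both quotients in the statement tend to $Z'(0)=\Lambda_n(k)$. The matching upper bounds follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{rmk}
The linear constant $k$ thus fails already in degree three. Without a restriction on the degree, no constant multiple of $k$ will do, because $\Lambda_\infty(k)\sim\frac2\pi k\log(4/k)$ as $k\to0$. Note also that for $n\ge3$ the function $Z$ maps $\Omega$ \emph{onto} $\Omega$. Theorem~\ref{thm:main} therefore differs from results such as the Earle--Hamilton theorem \cite{eh}, where a complex domain is sent strictly inside itself. Here only the real points are.
\end{rmk}

\section{Nonlinear kernels on spaces of measures}\label{sec:kernels}

Let $\rho$ be a non-zero finite measure on $(E,\mathcal F)$, and let $\MM$ be the set of measures comparable to $\rho$. We identify each of them with its density. Then $\MM$ is the interior of the positive cone of $L^\infty(\rho)$, and its elements can be multiplied.

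\begin{defn}[Holomorphic mean]
A \emph{holomorphic mean} is a tube map $G:\MM\to(0,\infty)$ that is homogeneous of order one.
\end{defn}

Examples are the total mass $\int\mu\di\rho$ and the functionals $(\int\mu^r\di\rho)^{1/r}$ with $0<|r|\le1$. If $E$ is the edge set of a finite connected graph with conductances $\mu$, then the effective conductance between two vertices is another, by Example~\ref{ex:tube} applied to the grounded Laplacian. Functions of this type are familiar from network theory; see Bessmertny\u{\i} \cite{bess}.

Let $(\kappa_a)_{a\in E'}$ be a family in $\MM$, which we think of as a positive kernel. Replacing the integral in $a\mapsto\int\kappa_a\mu\di\rho$ by a holomorphic mean $G$, we obtain the nonlinear operator
\begin{equation}\label{eq:kernel}
(F\mu)(a)=G(\kappa_a\mu),\qquad a\in E',
\end{equation}
with values in the cone of non-negative functions on $E'$.

\begin{thm}\label{thm:kernel}
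Let $G$ be a holomorphic mean. For all $u,v,\mu,\nu\in\MM$,
\begin{equation}\label{eq:cross}
\tanh\Big(\frac14\Big|\log\frac{G(u\mu)\,G(v\nu)}{G(u\nu)\,G(v\mu)}\Big|\Big)\le\TT(u,v)\,\TT(\mu,\nu).
\end{equation}
Consequently, the operator \eqref{eq:kernel} satisfies
\[
\TT(F\mu,F\nu)\le\tau(\kappa)\,\TT(\mu,\nu),\qquad\text{where }\tau(\kappa)=\sup_{a,b\in E'}\TT(\kappa_a,\kappa_b).
\]
\end{thm}

If the $\kappa_a$ are the rows of a positive matrix, then $\tau(\kappa)$ is its Birkhoff coefficient \cite[Prop.~4.1]{cf}. So no holomorphic mean has a worse constant than the total mass, for which $\tau(\kappa)$ is optimal. The proof rests on a four-point Schwarz lemma for the strip $S=\{|\im\zeta|<\pi/2\}$.

\begin{lemma}\label{lem:four}
Let $\Gamma:S\times S\to S$ be holomorphic and real on $\R^2$. For all $\sigma_0,\delta_0\in\R$,
\[
\big|\Gamma(\sigma_0,\delta_0)+\Gamma(-\sigma_0,-\delta_0)-\Gamma(\delta_0,\sigma_0)-\Gamma(-\delta_0,-\sigma_0)\big|\le2\Big|\log\frac{\cosh\sigma_0}{\cosh\delta_0}\Big| .
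\]
\end{lemma}
\begin{proof}
By continuity we may assume that $\sigma_0\delta_0\ne0$. It also suffices to treat $\Gamma(\lambda\sigma,\lambda\delta)$ for each $\lambda\in(0,1)$. Since $\im\Gamma$ is bounded and harmonic, interior derivative estimates then allow us to assume that $\Gamma$ is holomorphic near $\bar S\times\bar S$, with bounded first and second derivatives on that set.

Put $W=\sinh\sigma_0\sinh\delta_0$ and $c=\cosh\sigma_0\cosh\delta_0$, so that $|W|<c$. Define
\begin{equation}\label{eq:average}
\tilde\Gamma(\sigma,\delta)=\frac14\sum_{\epsilon,\epsilon'=\pm1}\Big(1+\frac{\epsilon\epsilon'W}{\sinh\sigma\sinh\delta}\Big)\Gamma(\epsilon\sigma,\epsilon'\delta).
\end{equation}
The sum $\sum\epsilon\epsilon'\Gamma(\epsilon\sigma,\epsilon'\delta)$ equals $\int_{-\sigma}^\sigma\int_{-\delta}^\delta\partial_1\partial_2\Gamma$, so it is $\sigma\delta$ times a bounded holomorphic function. Also $\sigma/\sinh\sigma$ is holomorphic and bounded on $\bar S$. Thus $\tilde\Gamma$ is holomorphic near $\bar S\times\bar S$ and grows at most linearly on that set. It is even in each variable.

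The function $\cosh$ maps $\bar S$ properly onto the closed right half-plane, and $S$ onto the open one, with fibres $\{\pm\sigma\}$. Hence the formula
\[
\gamma(\zeta)=\tilde\Gamma(\sigma,\delta),\qquad\text{where }\cosh\sigma=\sqrt c\,e^{\zeta},\quad\cosh\delta=\sqrt c\,e^{-\zeta},
\]
defines a function that is holomorphic on $S$, continuous on $\bar S$, and $O(1+|\zeta|)$.

For $\zeta\in\partial S$, both $\cosh\sigma$ and $\cosh\delta$ are purely imaginary. Since $\sinh^2=\cosh^2-1$, the product $\sinh\sigma\sinh\delta$ is then real, and its modulus exceeds $|\cosh\sigma\cosh\delta|=c>|W|$. So \eqref{eq:average} is a convex combination of values of $\Gamma$, and $|\im\gamma|\le\pi/2$ on $\partial S$. By the Phragm\'en--Lindel\"of principle the same bound holds on $S$.

Let $\zeta_0=\frac12\log(\cosh\sigma_0/\cosh\delta_0)$. By the choice of $W$,
\[
2\gamma(\zeta_0)=\Gamma(\sigma_0,\delta_0)+\Gamma(-\sigma_0,-\delta_0),\qquad
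2\gamma(-\zeta_0)=\Gamma(\delta_0,\sigma_0)+\Gamma(-\delta_0,-\sigma_0).
\]
These values are real, so $\gamma$ maps $S$ into $S$ by the maximum principle. The Schwarz--Pick lemma now gives $|\gamma(\zeta_0)-\gamma(-\zeta_0)|\le2|\zeta_0|$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Take $r>\HH(u,v)/4$ and $s>\HH(\mu,\nu)/4$. Rescaling any of $u,v,\mu,\nu$ does not affect \eqref{eq:cross}. By Lemma~\ref{lem:chord} we may therefore write
\[
u=e^rp'+e^{-r}q',\quad v=e^{-r}p'+e^rq',\quad \mu=e^sp+e^{-s}q,\quad \nu=e^{-s}p+e^sq,
\]
with $p,q,p',q'\in\MM$. The function
\[
\Gamma(\sigma,\delta)=\log G\big(e^\sigma p'p+e^{-\sigma}q'q+e^\delta p'q+e^{-\delta}q'p\big)
\]
satisfies the hypotheses of Lemma~\ref{lem:four}. For $\sigma_0=r+s$ and $\delta_0=r-s$, the four values in that lemma are the logarithms of $G(u\mu)$, $G(v\nu)$, $G(u\nu)$ and $G(v\mu)$, in this order. So the left side of \eqref{eq:cross} is at most
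\[
\frac{\cosh(r+s)-\cosh(r-s)}{\cosh(r+s)+\cosh(r-s)}=\tanh r\tanh s .
\]
Letting $r$ and $s$ decrease to their lower bounds proves \eqref{eq:cross}. For the last claim, take $u=\kappa_a$ and $v=\kappa_b$. The supremum over $a,b$ of the left side of \eqref{eq:cross} is then $\TT(F\mu,F\nu)$.
\end{proof}

\section{Total variation: sensitivities and convergence to equilibrium}\label{sec:tv}

Given a holomorphic mean $G$ and $\mu\in\MM$, we measure the sensitivity of $G$ to a set $A\in\mathcal F$ by
\[
\pi_\mu(A)=\frac{\mathrm d}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}\log G\big(e^{\varepsilon\mathbf 1_A}\mu\big).
\]

\begin{corollary}\label{cor:tv}
For every holomorphic mean $G$ and all $\mu,\nu\in\MM$,
\[
\sup_{A\in\mathcal F}|\pi_\mu(A)-\pi_\nu(A)|\le\TT(\mu,\nu).
\]
\end{corollary}
\begin{proof}
Apply \eqref{eq:cross} with $u=e^{\varepsilon\mathbf 1_A}$ and $v=1$, so that $\TT(u,v)\le\varepsilon/4$. Divide by $\varepsilon/4$ and let $\varepsilon\downarrow0$.
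\end{proof}

\begin{rmk}
If $G$ is the total mass, then $\pi_\mu=\mu/\mu(E)$, and we recover the sharp total variation bound of \cite[Sec.~5]{cf}. If $G$ is an effective conductance, then $\pi_\mu(A)$ is the proportion of the power that is dissipated in the set of edges $A$. Thus, in any finite connected network, multiplying the conductances by factors in $[1,e^\Delta]$ changes this proportion by at most $\tanh(\Delta/4)$.
\end{rmk}

We close by returning to general sectorial maps. Let $\mathcal P_\rho$ be the set of probability measures in $\MM$.

\begin{corollary}
Let $F:\MM\to\MM$ be sectorial of degree at most $n\in\{1,2,\dots,\infty\}$, with $k=\tau(F)\in(0,1)$. Then the normalized map $\hat F\mu=F\mu/(F\mu)(E)$ has a unique fixed point $\mu_*\in\mathcal P_\rho$, and
\[
\sup_{\mu\in\mathcal P_\rho}\ \sup_{A\in\mathcal F}\big|(\hat F^m\mu)(A)-\mu_*(A)\big|\le k\,\Lambda_n(k)^{m-1}\le k^{(m+1)/2},\qquad m\ge1 .
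\]
\end{corollary}
\begin{proof}
Taking logarithms of densities identifies $(\mathcal P_\rho,\HH)$ with $L^\infty(\rho)$ modulo constants, normed by the essential oscillation \cite[Prop.~3.6]{cf}. So $\mathcal P_\rho$ is complete for $\HH$, and hence for $\TT$. Theorem~\ref{thm:main} and the contraction principle give the existence and uniqueness of $\mu_*$. We have $\TT(\hat F\mu,\mu_*)\le k$ by the definition of $k$, and therefore $\TT(\hat F^m\mu,\mu_*)\le k\Lambda_n(k)^{m-1}$. It remains to apply Corollary~\ref{cor:tv} to the total mass.
\end{proof}

\end{document}
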